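# Shift Gradients and Hessians via Centered Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Thams, Oberst and Sontag (2022), which writes the first two derivatives of the expected loss under a parametric dataset shift as covariances in the training distribution. The original proof differentiates the shifted density in three separate matrix calculations. We instead center the sufficient statistics, so that the density ratio becomes a scalar exponential divided by normalizers with no linear term. Three terms of the exponential series then give the gradient and every block of the Hessian. The argument covers any number of shifting mechanisms and arbitrary twice-differentiable shift functions, under the regularity conditions implicit in the original proof. It also shows that one sign in the printed Hessian must be reversed, which matters only for nonlinear shift functions.

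## 1 Introduction

A model is often deployed on data that differ from its training data, and we would like to know beforehand how its loss will respond. Thams et al. (2022) describe such changes by a family $\mathbb P_\delta$, in which selected conditionals of the training distribution $\mathbb P=\mathbb P_0$ move within exponential families. They search for harmful shifts using the approximation

$$
\mathbb E_\delta[\ell]\approx \mathbb E[\ell]+\delta^\top \mathrm{SG}^1+\tfrac12\,\delta^\top \mathrm{SG}^2\,\delta . \tag{1}
$$

Their Theorem 1 makes this usable by expressing the *shift gradient* $\mathrm{SG}^1$ and *shift Hessian* $\mathrm{SG}^2$ as covariances under $\mathbb P$. Our aim is a simpler proof of that theorem. We borrow their running example.

**Example 1 (Ordering a laboratory test).** Let $W\in\{0,1\}$ record whether a test is ordered, let $Z$ hold the patient's age and disease status, and put $\pi=\mathbb P(W=1\mid Z)$. A new policy adds $\delta$ to the log-odds of testing. Given $Z$, this reweights patients in proportion to $e^{\delta W}$, or equivalently in proportion to $e^{\delta(W-\pi)}$. The second weight has conditional mean $1+O(\delta^2)$. To second order, normalizing it is therefore a subtraction.

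The same observation handles the general case. Every nonconstant term in the resulting expansion is centered, and the expectation of $\ell$ times a centered variable is a covariance.

This paper makes two contributions:

1. We derive the whole theorem from one scalar expansion (Section 3). The complete proof is in Appendices B.1 and B.2 and uses no result from the original paper.
2. We show by example that one sign in the printed theorem is wrong, and that its implicit assumption of differentiation under the integral cannot be dropped. We also correct the accompanying error bound (Sections 3.3 and 4).

### 1.1 Related Work

**The original proof:** Thams et al. (2022, Appendix G.2) compute the score of $\mathbb P_\delta$ at a general $\delta$. They then apply matrix and tensor product rules separately to the diagonal and off-diagonal blocks, and identify the first two derivatives of the log-partition function using Wainwright and Jordan (2008, Proposition 3.1). We know of no other proof of the full statement. Our expansion replaces all three calculations and needs neither log-partition identity. We keep their reason why the off-diagonal terms have mean zero.

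**Derivatives of expectations:** Estimating derivatives by differentiating a likelihood ratio is standard (Mohamed et al., 2020), and Foerster et al. (2018) generate all orders from a single ratio. For one tilted distribution, the first derivative is a covariance (Giordano et al., 2018) and the second is a third cumulant (Giordano and Broderick, 2023). Those identities have one nonrandom normalizer, whereas here each mechanism has its own random normalizer.

**Exponential tilts and martingales:** Self-normalized conditional tilts are used in causal inference (Díaz and Hejazi, 2020; Schindl et al., 2024). Their product is an exponential martingale, an idea going back to Wald (1944). Expanding such weights is a familiar method in response theory (Basu et al., 2015; Faggionato and Silvestri, 2022). These devices, and centering itself, are classical. Our contribution is to use them to shorten this proof.

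## 2 Defining the shifted distributions

**Notation:** We write $\mathbf V$ for the observed variables, and the loss $\ell$ is any real function of $\mathbf V$. Expectations and covariances without a subscript refer to $\mathbb P$. For a random vector or matrix $A$, covariances are taken entrywise, so that

$$
\operatorname{cov}(\ell,A\mid Z)=\mathbb E\big[\ell\,(A-\mathbb E[A\mid Z])\mid Z\big]. \tag{2}
$$

The model is that of Thams et al. (2022, Section 2).

**Assumption 1 (Factorization).** The training density factorizes along a directed acyclic graph as

$$
\mathbb P(\mathbf V)=\prod_{i=1}^m \mathbb P(W_i\mid Z_i)\prod_j \mathbb P(V_j\mid U_j).
$$

The factors $\mathbb P(V_j\mid U_j)$ are arbitrary, and

$$
\mathbb P(W_i\mid Z_i)=g_i(W_i)\exp\big(\eta_i(Z_i)^\top T_i(W_i)-h_i(\eta_i(Z_i))\big),
$$

where $T_i$ is a vector of sufficient statistics and $h_i$ is the log-partition function.

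The graph need not be causal, and its nodes may be vectors. We fix a topological order and number the $W_i$ accordingly. Then $Z_i$ consists of variables preceding $W_i$, and the law of $W_i$ given all preceding variables is $\mathbb P(W_i\mid Z_i)$.

**Definition 1 (Shifted distribution).** Let $\delta=(\delta_1,\dots,\delta_m)$ range over a neighborhood of zero. Let $s_i=s_i(Z_i;\delta_i)$ be twice differentiable in the vector $\delta_i$, with $s_i(Z_i;0)=0$. The distribution $\mathbb P_\delta$ is obtained by replacing each $\eta_i(Z_i)$ with $\eta_i(Z_i)+s_i$. We put

$$
w_\delta=\mathbb P_\delta(\mathbf V)/\mathbb P(\mathbf V),\qquad \mathrm{SG}^k=\nabla_\delta^k\,\mathbb E_\delta[\ell]\big|_{\delta=0}\quad(k=1,2).
$$

**Assumption 2 (Regularity).**

- **(a)** Almost surely, each $\eta_i(Z_i)$ is interior to $\{h_i<\infty\}$. Equivalently, $\mathbb E[e^{r\|T_i(W_i)\|_1}\mid Z_i]<\infty$ for some $r=r(Z_i)>0$.
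- **(b)** The map $\delta\mapsto\mathbb E_\delta[\ell]=\mathbb E[\ell w_\delta]$ is twice differentiable at zero, and both derivatives there can be taken under the expectation. The expectations and covariances appearing in Theorem 1 exist.

The equivalence in (a) follows from $e^{\theta^\top t}\le e^{r\|t\|_1}\le\sum_{\theta'\in\{\pm r\}^d}e^{\theta'^\top t}$, valid for $t\in\mathbb R^d$ and $\|\theta\|_\infty\le r$.

**Remark 1 (Scope).** Assumption 2 records what the original proof uses without stating. Part (a) enters when it differentiates $h_i$, and part (b) when it integrates derivatives of the density against $\ell$. Section 4.2 shows that (b) cannot be omitted, and Appendix A gives a checkable sufficient condition.

## 3 Evaluation of the shift gradient and Hessian

We first expand the density ratio and then read the theorem from its coefficients. Proofs are collected in Appendix B.

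### 3.1 Expanding the density ratio

Define the residuals $\epsilon_i$ and the scalars $u_i$ by

$$
\epsilon_i=T_i(W_i)-\mathbb E[T_i(W_i)\mid Z_i],\qquad u_i=s_i^\top\epsilon_i .
$$

**Proposition 1 (Centered expansion).** *Under Assumptions 1 and 2(a), for almost every $\mathbf V$, the ratio $w_\delta$ is twice differentiable at zero and*

$$
w_\delta=1+\sum_i u_i+\frac12\sum_i\big(u_i^2-\mathbb E[u_i^2\mid Z_i]\big)+\frac12\sum_{i\ne j}u_iu_j+O(\|\delta\|^3). \tag{3}
$$

The constant in the remainder may depend on $\mathbf V$.

**Example 1 (Continued).** Here $u=\delta(W-\pi)$. For binary $W$ we have $(W-\pi)^2-\pi(1-\pi)=(1-2\pi)(W-\pi)$, so

$$
w_\delta=1+\delta(W-\pi)+\tfrac12\delta^2(1-2\pi)(W-\pi)+O(|\delta|^3).
$$

### 3.2 Reading off the covariances

Let $D_{i,k}=\nabla^k_{\delta_i}s_i|_{\delta=0}$, which is a function of $Z_i$. Thus $D_{i,1}$ is the Jacobian of $s_i$, and $D_{i,2}^\top\epsilon_i$ denotes the symmetric matrix $\sum_b\epsilon_{i,b}\nabla^2_{\delta_i}s_{i,b}|_{\delta=0}$, where $b$ indexes the coordinates of $T_i$.

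**Theorem 1 (Thams et al., 2022, Theorem 1, with the sign corrected).** *Under Assumptions 1 and 2, the blocks of the shift gradient are*

$$
\mathrm{SG}^1_i=\mathbb E\big[D_{i,1}^\top\operatorname{cov}(\ell,T_i(W_i)\mid Z_i)\big],
$$

*and the blocks of the shift Hessian are*

$$
\mathrm{SG}^2_{i,j}=
\begin{cases}
\mathbb E\big[D_{i,1}^\top\operatorname{cov}(\ell,\epsilon_i\epsilon_i^\top\mid Z_i)\,D_{i,1}\big]+\mathbb E\big[\ell\,D_{i,2}^\top\epsilon_i\big], & i=j,\\[4pt]
\operatorname{cov}\big(\ell,\;D_{i,1}^\top\epsilon_i\epsilon_j^\top D_{j,1}\big), & i\ne j.
\end{cases}
$$

The first sum in (3) produces the gradient and the $D_{i,2}$ term. The second produces the conditional covariance on the diagonal, and the third produces the off-diagonal blocks. The original statement has a minus sign before the $D_{i,2}$ term (see Section 4.1).

**Example 1 (Continued).** For a uniform change in the log-odds of testing,

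$$
\mathrm{SG}^1=\mathbb E[\operatorname{cov}(\ell,W\mid Z)],\qquad \mathrm{SG}^2=\mathbb E[(1-2\pi)\operatorname{cov}(\ell,W\mid Z)].
$$

### 3.3 Bounding the approximation error

Applying Theorem 1 along the segment from $0$ to $\delta$ controls the error in (1).

**Corollary 1.** *Let a single conditional $\mathbb P(W\mid Z)$ shift, with $s(Z;\delta)=\delta$. Suppose Assumptions 1 and 2 hold with $\mathbb P_{t\delta}$ in place of $\mathbb P$ for every $t\in[0,1]$. Put*

$$
\epsilon^{(t)}=T(W)-\mathbb E_{t\delta}[T(W)\mid Z],\qquad H_t=\mathbb E_{t\delta}\big[\operatorname{cov}_{t\delta}(\ell,\epsilon^{(t)}\epsilon^{(t)\top}\mid Z)\big].
$$

*Then the two sides of (1) differ by at most $\tfrac12\sup_{t\in[0,1]}\|H_t-H_0\|_{\mathrm{op}}\,\|\delta\|^2$.*

Theorem 2 of Thams et al. states this bound with the unconditional covariance in place of $H_t$. The two versions agree when $Z$ is empty, but Section 4.3 shows that the conditioning is needed in general.

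## 4 Illustrative examples

### 4.1 Checking the sign in the Hessian

Let $W\sim\mathrm{Bernoulli}(1/2)$ with $Z$ empty, and take $\ell=T(W)=W$ and $s(\delta)=\delta^2$. Then

$$
\mathbb E_\delta[\ell]=(1+e^{-\delta^2})^{-1}=\tfrac12+\tfrac14\delta^2+O(\delta^4),
$$

so $\mathrm{SG}^2=1/2$. Here $D_1=0$, $D_2=2$ and $\mathbb E[\ell D_2\epsilon]=1/2$. Theorem 1 gives $1/2$, while the printed formula gives $-1/2$.

The same sign should be changed in the estimator of Thams et al. (2022, Appendix C.1). Their experiments use shift functions linear in $\delta$, for which this term vanishes.

### 4.2 Differentiating under the expectation

We adapt a classical example from Gelbaum and Olmsted (2003). Let $Z$ be uniform on $(0,1)$, let $W\mid Z\sim\mathcal N(0,1)$, and take $\ell=T(W)=W$. The shift function $s(z;\delta)=\delta^3z^{-2}e^{-\delta^2/z}$ is smooth in $\delta$ and has $D_1=D_2=0$. Nevertheless,

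$$
\mathbb E_\delta[\ell]=\int_0^1 s(z;\delta)\,dz=\delta e^{-\delta^2},
$$

so $\mathrm{SG}^1=1$, while the covariance formula gives zero. Smoothness of the shift function and of the expected loss therefore cannot replace Assumption 2(b).

### 4.3 Conditioning in the error bound

Let $Z$ be uniform on $\{1,3\}$ and $W\mid Z\sim\mathrm{Poisson}(Z)$. Take $T(W)=W$, $s=\delta$ and $\ell=W/Z+3-Z$. Under $\mathbb P_\delta$, the residual $\epsilon=W-Ze^\delta$ has conditional second and third moments equal to $Ze^\delta$. The law of total covariance gives, for every $\delta$,

$$
\operatorname{cov}_\delta(\ell,\epsilon^2)=e^\delta+\operatorname{cov}(3-Z,\,Ze^\delta)=0 .
$$

The bound with unconditional covariances is therefore zero, although $\mathbb E_\delta[\ell]=e^\delta+1$ is not quadratic. Corollary 1 uses $H_t=e^{t\delta}$ instead.

## 5 Conclusion

Once the sufficient statistics are centered, the covariance formulas for the shift gradient and Hessian follow from the second-order expansion of a scalar exponential. The proof treats all mechanisms together and identifies the origin of each term.

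The result keeps the limitations of the original. It is local in $\delta$, it concerns exponential family mechanisms, and it requires differentiation under the expectation. That last condition needs care when the derivatives of a shift function are unbounded in $Z_i$.

## References

- U. Basu, M. Krüger, A. Lazarescu and C. Maes. Frenetic aspects of second order response. *Physical Chemistry Chemical Physics*, 17, 2015. arXiv:1410.7450.
- I. Díaz and N. Hejazi. Causal mediation analysis for stochastic interventions. *Journal of the Royal Statistical Society, Series B*, 82, 2020.
- A. Faggionato and V. Silvestri. A martingale approach to time-dependent and time-periodic linear response in Markov jump processes. arXiv:2201.02982, 2022.
- J. Foerster, G. Farquhar, M. Al-Shedivat, T. Rocktäschel, E. Xing and S. Whiteson. DiCE: The infinitely differentiable Monte-Carlo estimator. *ICML*, 2018. arXiv:1802.05098.
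- B. Gelbaum and J. Olmsted. *Counterexamples in Analysis*. Dover, 2003.
- R. Giordano and T. Broderick. The Bayesian infinitesimal jackknife for variance. arXiv:2305.06466, 2023.
- R. Giordano, T. Broderick and M. Jordan. Covariances, robustness, and variational Bayes. *JMLR*, 19, 2018. arXiv:1709.02536.
- S. Mohamed, M. Rosca, M. Figurnov and A. Mnih. Monte Carlo gradient estimation in machine learning. *JMLR*, 21, 2020. arXiv:1906.10652.
- K. Schindl, S. Shen and E. Kennedy. Incremental effects for continuous exposures. arXiv:2409.11967, 2024.
- N. Thams, M. Oberst and D. Sontag. Evaluating robustness to dataset shift via parametric robustness sets. *NeurIPS*, 2022. arXiv:2205.15947.
- M. Wainwright and M. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1, 2008.
- A. Wald. On cumulative sums of random variables. *Annals of Mathematical Statistics*, 15, 1944.

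## Appendix

- Appendix A gives moment conditions that imply Assumption 2.
- Appendix B contains the proofs. Only B.1 and B.2 are needed for Theorem 1.

## A Checking the regularity assumption

**Proposition A.1.** *Under Assumption 1, suppose that $\mathbb E|\ell|^p<\infty$ for some $p>1$, and that $\mathbb E[e^{c\|\epsilon_i\|}]<\infty$ for some $c>0$ and all $i$. Suppose also that the first two derivatives of each $s_i$ in $\delta_i$ are bounded, uniformly over $Z_i$ and over $\delta$ near zero. Then Assumption 2 holds.*

This covers, for instance, binary attributes with the 0/1 loss and one shift parameter per parent configuration, as in the image experiment of Thams et al.

## B Proofs

### B.1 Proof of Proposition 1

Given $Z_i$, the ratio $\mathbb P_\delta(W_i\mid Z_i)/\mathbb P(W_i\mid Z_i)$ is proportional to $e^{s_i^\top T_i(W_i)}$, hence to $e^{u_i}$, and it has conditional mean one. The unshifted factors cancel, so

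$$
w_\delta=\frac{e^{\sum_i u_i}}{\prod_i\mathbb E[e^{u_i}\mid Z_i]}. \tag{4}
$$

For small $s_i$, the series of $e^{s_i^\top\epsilon_i}$ is absolutely dominated by $e^{r\|\epsilon_i\|_1}$, so Assumption 2(a) lets us average it term by term. Each factor of the denominator is thus a convergent power series in $s_i$, and $w_\delta$ is twice differentiable at zero. Since $s_i=O(\|\delta\|)$ and $\mathbb E[u_i\mid Z_i]=0$,

$$
w_\delta=\frac{1+\sum_i u_i+\frac12\big(\sum_i u_i\big)^2+O(\|\delta\|^3)}{1+\frac12\sum_i\mathbb E[u_i^2\mid Z_i]+O(\|\delta\|^3)} .
$$

The denominator has no linear term, so up to $O(\|\delta\|^3)$ dividing by it subtracts $\frac12\sum_i\mathbb E[u_i^2\mid Z_i]$. This is (3). ∎

### B.2 Proof of Theorem 1

The three sums in (3) are polynomials in the $s_i$, because $u_i=s_i^\top\epsilon_i$ and $\mathbb E[u_i^2\mid Z_i]=s_i^\top\mathbb E[\epsilon_i\epsilon_i^\top\mid Z_i]s_i$. Insert $s_i=D_{i,1}\delta_i+\frac12D_{i,2}[\delta_i,\delta_i]+o(\|\delta\|^2)$. By uniqueness of Taylor coefficients, at $\delta=0$,

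$$
\begin{aligned}
(\nabla w_\delta)_i&=D_{i,1}^\top\epsilon_i,\\
(\nabla^2 w_\delta)_{i,i}&=D_{i,1}^\top\big(\epsilon_i\epsilon_i^\top-\mathbb E[\epsilon_i\epsilon_i^\top\mid Z_i]\big)D_{i,1}+D_{i,2}^\top\epsilon_i,\\
(\nabla^2 w_\delta)_{i,j}&=D_{i,1}^\top\epsilon_i\epsilon_j^\top D_{j,1}\qquad(i\ne j).
\end{aligned}
$$

By Assumption 2(b), multiplying by $\ell$ and taking expectations gives the blocks of $\mathrm{SG}^1$ and $\mathrm{SG}^2$. In the first two lines, conditioning on $Z_i$ and using (2) gives the stated formulas.

In the third line, take $i<j$, the other case being its transpose. Given the variables preceding $W_j$, the residual $\epsilon_j$ has mean zero and the other three factors are fixed. The product therefore has mean zero, so its expectation against $\ell$ is its covariance with $\ell$. ∎

### B.3 Proof of Corollary 1

Let $\varphi(t)=\mathbb E_{t\delta}[\ell]$. Shifting $\mathbb P_{t\delta}$ by $\gamma$ gives $\mathbb P_{t\delta+\gamma}$, so Theorem 1 applied to $\mathbb P_{t\delta}$ yields $\varphi''(t)=\delta^\top H_t\delta$. By Taylor's theorem, $\varphi(1)=\varphi(0)+\varphi'(0)+\frac12\varphi''(t_0)$ for some $t_0\in(0,1)$. The error in (1) is therefore $\frac12\delta^\top(H_{t_0}-H_0)\delta$, which gives the bound. ∎

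### B.4 Proof of Proposition A.1

Part (a) follows from the exponential moment assumption. The expectations in Theorem 1 exist by Hölder's inequality, since the $D_{i,k}$ are bounded and the $\epsilon_i$ have all moments. It remains to justify the interchange.

Put $q=p/(p-1)$ and $r=c/(6mq)$. On a small nonrandom ball around $\delta=0$ we have $\|s_i\|\le r$. On this ball, $e^{u_i}$ and its first two derivatives are bounded in norm by $G_i=Ce^{2r\|\epsilon_i\|}$, for some constant $C\ge1$. By dominated convergence, $M_i=\mathbb E[e^{u_i}\mid Z_i]$ and its first two derivatives are bounded by $K_i=\mathbb E[G_i\mid Z_i]\ge1$.

Since $u_i$ is centered, Jensen's inequality gives $M_i\ge1$. The quotient rule then bounds $e^{u_i}/M_i$ and its first two derivatives by $6G_iK_i^2$. By (4), $w_\delta$ and its first two derivatives are bounded by

$$
R=m^2\prod_i 6G_iK_i^2 .
$$

The choice of $r$ gives $G_i\in L^{3mq}$, and conditional Jensen gives $K_i\in L^{3mq}$. Hölder's inequality now shows that $R\in L^q$ and $\mathbb E[|\ell|R]<\infty$. The mean value theorem and dominated convergence therefore allow $\mathbb E[\ell w_\delta]$ to be differentiated twice under the expectation. ∎
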